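# Affine Decision Rules for Quadratic Optimization over Polytopes: A Nuclear-Norm Reformulation and a Sharp Tractability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khademi and Marandi used a splitting $Q=Q^++Q^-$, with $Q^+\succeq0\succeq Q^-$, to write a quadratic optimization problem over a polytope as an adjustable robust problem with two adjustable vectors. They proved that taking the first vector static and the second affine is equivalent to a reformulation-linearization technique (RLT). In this paper, both vectors are affine, and the first is $\rho$-Lipschitz in the seminorm defined by $Q^+$. For $\rho\le1$, we show that the resulting bound is exactly their relaxation with a nuclear-norm term added, so it can be computed to any accuracy in polynomial time. Their theorem is the case $\rho=0$. If $-Q^-\preceq\kappa Q^+$ with $\kappa\ge1$, the choice $\rho=1$ multiplies their optimality gap by at most $1-1/\kappa$, and this factor is best possible. If $Q^+$ exceeds an explicit threshold, this choice gives exactly the SDP-RLT bound. For every fixed $\rho>1$, computing the bound is NP-hard, even when $Q^+$ has rank one. In return, its gap is $O(1/t)$ when $tI$ is moved from $Q^-$ to $Q^+$, and we determine the coefficient of $1/t$.

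**Key words:** Quadratic Optimization, Adjustable Robust Optimization, Affine Decision Rule, Reformulation-Linearization Technique, Nuclear Norm

## 1. Introduction

Non-convex quadratic objectives appear throughout optimization, with the stable set problem as a classical example (Motzkin and Straus 1965). Global solution methods for such problems depend on lower bounds that are both strong and computable.

We study the quadratic optimization problem
$$\tau^*:=\min_{x\in\mathcal X}\ f(x),\qquad f(x):=x^\top Qx+c^\top x, \tag{QO}$$
where $Q$ is symmetric and $\mathcal X=\{x\in\mathbb R^n: Ax=b,\ x\ge0\}$ is compact. To avoid trivialities, $\mathcal X$ has more than one point. A single negative eigenvalue of $Q$ already makes (QO) NP-hard (Pardalos and Vavasis 1991).

The basic linear bound for (QO) comes from the reformulation-linearization technique (RLT) (Sherali and Tuncbilek 1995). Adding a semi-definite constraint gives the SDP-RLT bound, and a completely positive constraint makes the bound exact (Burer 2009). Other bounds keep a convex quadratic part of $f$ and underestimate the rest. Optimizing this part leads to semi-definite problems (Zheng et al. 2011, Billionnet et al. 2012). For comparisons of difference-of-convex and semi-definite bounds, see Anstreicher and Burer (2005), Anstreicher (2012), and Ao and Xia (2026).

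Adjustable robust optimization (ARO), introduced by Ben-Tal et al. (2004), is another source of bounds. For linear ARO problems, affine decision rules are equivalent to an RLT (Ardestani-Jaafari and Delage 2021, Zhen et al. 2022). They can be strengthened through copositive formulations (Xu and Burer 2018), and Leclère (2026) characterizes when they are exact for all right-hand sides.

The work closest to ours is Khademi and Marandi (2025). Given $Q=Q^++Q^-$ with $Q^+\succeq0\succeq Q^-$, they show that $\tau^*$ is the optimal value of
$$\max\ \tau\quad\text{s.t.}\quad\forall x\in\mathcal X\ \exists(u,w):\ \begin{cases}\frac12x^\top Q^+x+\frac12c^\top x-\frac12u^\top Q^+u+b^\top w\ge\tau,\\ A^\top w-Q^+u\le Q^-x+\frac12c.\end{cases}\tag{ARO-QO}$$
Because $u$ enters quadratically, they regard affine rules for $u$ as intractable. They use a *hybrid* rule instead, in which $u$ is static and $w$ is affine. Their Theorem 3 states that this rule gives the bound
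$$\min_{(x,\gamma)\in\mathcal R}\ x^\top Q^+x+c^\top x+Q^-\bullet\gamma,\qquad \mathcal R:=\{(x,\gamma):x\in\mathcal X,\ \gamma=\gamma^\top\ge0,\ A\gamma=bx^\top\}.\tag{1}$$

We extend this theorem to affine rules for $u$. We grade these rules by their Lipschitz constant $\rho\in[0,\infty]$ in the seminorm defined by $Q^+$, and denote the resulting bound by $\tau_\rho$. Our contribution has four parts.

First, we identify the relaxations that correspond to these rules. For $\rho\le1$, it is (1) with the term $\rho\|(Q^+)^{1/2}(\gamma-xx^\top)(Q^+)^{1/2}\|_*$ added to the objective. We also give an exact reformulation for unrestricted affine rules.

Second, we quantify the gain. If $Q^+\succ0$, then $\tau_1$ is strictly better than (1) on every instance where (1) is inexact, and we find the sharp fraction of the gap that is guaranteed to close. The bound $\tau_1$ never exceeds the SDP-RLT bound, and it equals that bound once $Q^+$ passes an explicit threshold. On one family of instances with $|f|\le 1$ on $\mathcal X$, $\tau_1$ is exact for every splitting, while (1) has a gap of order at least $\sqrt n$ for every splitting.

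Third, we show that rules with $\rho>1$ go further. Under a similar threshold and $Q^+\succ0$, they strictly improve the SDP-RLT bound whenever it is inexact. When $Q^+$ is shifted by $tI$, their gap is $\omega/t+o(1/t)$ for a constant $\omega\ge0$ that we characterize.

Finally, we prove that $\rho=1$ is the limit of tractability. The bound is computable to any accuracy in polynomial time for $\rho\le1$, and computing it is NP-hard for every fixed $\rho>1$.

Section 2 derives the reformulations, Section 3 analyzes their quality, and Section 4 settles their complexity. Section 5 contains examples, and Section 6 concludes.

### 1.1. Notation

We abbreviate $P:=Q^+$ and put $|v|_P:=(v^\top Pv)^{1/2}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_*$ the nuclear norm, that is, the sum of the singular values. We write $M\bullet N:=\operatorname{tr}(M^\top N)$, and $M^\dagger$ is the pseudo-inverse. Inequalities such as $M\ge0$ are entrywise. The all-ones vector is $e$, the unit vectors are $e_i$, and $\Delta$ is the unit simplex.

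Let $L:=\operatorname{span}(\mathcal X-\mathcal X)$, and let $\Pi$ be the orthogonal projector onto $L$. We write $M\preceq_LN$ if $d^\top Md\le d^\top Nd$ for all $d\in L$. The RLT and SDP-RLT bounds are
$$\tau_{\rm RLT}:=\min_{(x,\gamma)\in\mathcal R}Q\bullet\gamma+c^\top x,\qquad\tau_{\rm SDP}:=\min_{(x,\gamma)\in\mathcal R,\ \gamma\succeq xx^\top}Q\bullet\gamma+c^\top x.$$

We use the minimax theorem of Sion (1958) in the following form. If a continuous function is convex in its first argument, which ranges over a compact convex set, and concave in its second, which ranges over a convex set, then $\min\sup=\sup\min$.

## 2. Reformulations for Affine Decision Rules

This section determines the bound that affine rules give in (ARO-QO). For affine maps $u(x)=u^0+Ux$ and $w(x)$, let
$$g(x):=\tfrac12|x|_P^2+\tfrac12c^\top x-\tfrac12|u(x)|_P^2+b^\top w(x),\qquad s(x):=Q^-x+\tfrac12c+Pu(x)-A^\top w(x),$$
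and define
$$\operatorname{val}(u):=\sup\{\tau:\ \text{there is an affine }w\text{ with }g\ge\tau\text{ and }s\ge0\text{ on }\mathcal X\}.$$
We call $u$ a *$\rho$-rule* if $|Ud|_P\le\rho|d|_P$ for all $d\in L$. Every affine map is an $\infty$-rule. The $\rho$-rules form a convex set, and we put
$$\tau_\rho:=\sup\{\operatorname{val}(u):u\text{ is a }\rho\text{-rule}\}.$$

The constraints depend on $u$ only through $P^{1/2}u$, so $\tau_0$ is the bound of the hybrid rule. The Hessian of $g$ is $P-U^\top PU$. Hence, the $1$-rules are exactly the affine rules for which finding a worst-case scenario is a convex problem.

The assumption $Q^-\preceq0$ is needed only in Theorem 2 and Example 2. Our other general results hold for any $P\succeq0$ with $Q^-:=Q-P$. We write $\tau_\rho(P)$ when $P$ varies and $f$ is fixed.

### 2.1. Linearization

Consider the non-symmetric version of $\mathcal R$,
$$\mathcal B:=\{(x,y,\gamma):x,y\in\mathcal X,\ \gamma\ge0,\ A\gamma=by^\top,\ A\gamma^\top=bx^\top\}.$$
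Compactness of $\mathcal X$ has two consequences.

**(F1)** If $(x,y,\gamma)\in\mathcal B$, then column $j$ of $\gamma$ is $y_j$ times a point of $\mathcal X$. This is clear if $y_j>0$. If $y_j=0$, the column is a recession direction of $\mathcal X$ and so is zero. Thus, $\mathcal B$ is a polytope and the columns of $\gamma-xy^\top$ lie in $L$. By symmetry, so do its rows.

**(F2)** An affine function that is non-negative on $\mathcal X$ coincides there with $\sigma^\top x$ for some $\sigma\ge0$. Linear duality gives this up to a non-negative additive constant. To absorb the constant, take $\lambda$ with $A^\top\lambda\ge e$, which exists because $e^\top x$ is bounded on $\mathcal X$. Then $(A^\top\lambda)^\top x=b^\top\lambda>0$ on $\mathcal X$.

Let $\mathcal M$ be the compact convex set of all $\mu=(\bar x,\bar y,\gamma,\Xi)$ such that
$$(\bar x,\bar y,\gamma)\in\mathcal B,\qquad(\bar x,\Xi)\in\operatorname{conv}\{(x,xx^\top):x\in\mathcal X\}.$$
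For $\mu\in\mathcal M$, we write $C:=\gamma-\bar x\bar y^\top$ and $\Sigma:=\Xi-\bar x\bar x^\top\succeq0$. The *linearization* of a function $F(x,y)=x^\top F_1x+x^\top F_2y+F_0(x,y)$, where $F_0$ is affine, is
$$\langle F\rangle_\mu:=F_1\bullet\Xi+F_2\bullet\gamma+F_0(\bar x,\bar y)=F(\bar x,\bar y)+F_1\bullet\Sigma+F_2\bullet C.\tag{2}$$
The rows and columns of $\Sigma$ and $C$ lie in $L$, so $\langle F\rangle_\mu$ depends only on the values of $F$ on $\mathcal X\times\mathcal X$.

We apply this to the function
$$\Psi_u(x,y):=\tfrac12|x|_P^2+\tfrac12c^\top x-\tfrac12|u(x)|_P^2+\big(Q^-x+\tfrac12c+Pu(x)\big)^\top y.$$
For every $w$, it equals $g(x)+s(x)^\top y$ on $\mathcal X\times\mathcal X$. With $v(x):=x-u(x)$, expanding the square also gives
$$\Psi_u(x,y)=B(x,y)-v(x)^\top P(y-x)-\tfrac12|v(x)|_P^2,\qquad B(x,y):=x^\top Qy+\tfrac12c^\top(x+y).\tag{3}$$

The first lemma eliminates $w$. Its linear duality step is the one behind the known equivalence for linear ARO problems (Ardestani-Jaafari and Delage 2021, Zhen et al. 2022).

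**LEMMA 1.** *For every affine $u$, we have $\operatorname{val}(u)=\min_{\mu\in\mathcal M}\langle\Psi_u\rangle_\mu\le\tau^*$. If $\Psi_u(x,y)=q(x)+x^\top Sy$ on $\mathcal X\times\mathcal X$, where $q$ is quadratic and $S\ge0$, then $\operatorname{val}(u)\ge\min_{\mathcal X}q$.*

*Proof.* Write $\Psi_u(x,y)=q_0(x)+a(x)^\top y$, where $a(x):=Q^-x+\frac12c+Pu(x)$. Let $\{x^k\}_k$ be the vertices of $\mathcal X$, and let $\mathcal W$ be the set of affine $w$ with $A^\top w(x^k)\le a(x^k)$ for all $k$. For fixed $\bar x\in\mathcal X$, the dual of the linear problem $\max_{w\in\mathcal W}b^\top w(\bar x)$ is
$$\min_{y^k\ge0}\Big\{\sum_ka(x^k)^\top y^k:\ \sum_kAy^k=b,\ \sum_kAy^k(x^k)^\top=b\bar x^\top\Big\}.$$
Setting $\bar y:=\sum_ky^k$ and $\gamma:=\sum_kx^k(y^k)^\top$ gives a point $(\bar x,\bar y,\gamma)\in\mathcal B$, and the objective becomes the linearization of $a(x)^\top y$.

Conversely, let $(\bar x,\bar y,\gamma)\in\mathcal B$. By (F1), column $j$ of $\gamma$ is $\bar y_j\sum_k\lambda_{jk}x^k$ for some convex weights $\lambda_{jk}$, so this point arises from $y^k_j:=\bar y_j\lambda_{jk}$. The dual is therefore feasible and bounded, $\mathcal W$ is non-empty, and the two optimal values agree.

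By definition,
$$\operatorname{val}(u)=\sup_{w\in\mathcal W}\ \min_{(\bar x,\Xi)}\ \big\{\langle q_0\rangle+b^\top w(\bar x)\big\},$$
where $(\bar x,\Xi)$ ranges over $\operatorname{conv}\{(x,xx^\top):x\in\mathcal X\}$. Exchanging $\sup$ and $\min$ and inserting the dual proves the formula.

Taking $\mu=(x,x,xx^\top,xx^\top)$ and using (3) gives $\operatorname{val}(u)\le f(x)$ for all $x\in\mathcal X$. The last claim follows from $\langle q\rangle_\mu\ge\min_{\mathcal X}q$ and $S\bullet\gamma\ge0$. □

The second lemma is the duality of the spectral and nuclear norms, stated so that $P$ may be singular. Put
$$\nu(C):=\|P^{1/2}CP^{1/2}\|_*.$$

**LEMMA 2.** *Let the rows and columns of $C$ lie in $L$, and let $0\le\rho<\infty$.*

*(a) If $|d^\top M\tilde d|\le\rho|d|_P|\tilde d|_P$ for all $d,\tilde d\in L$, then $M\bullet C\le\rho\nu(C)$. The hypothesis holds if $M$ is symmetric and $-\rho P\preceq_LM\preceq_L\rho P$.*

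*(b) We have $\rho\nu(C)=\max_{\|K\|\le\rho}(P^{1/2}KP^{1/2})\bullet C$. If $C$ is symmetric, a symmetric $K$ attains the maximum.*

*Proof.* Part (b) is norm duality. If $V_1DV_2^\top$ is a reduced singular value decomposition of $P^{1/2}CP^{1/2}$, then $K=\rho V_1V_2^\top$ is a maximizer, and it is symmetric when $C$ is.

In (a), the form $d^\top M\tilde d$ on $L\times L$ depends only on $P^{1/2}d$ and $P^{1/2}\tilde d$. Hence, it equals $d^\top P^{1/2}KP^{1/2}\tilde d$ for some $K$ with $\|K\|\le\rho$. Since $C=\Pi C\Pi$, part (b) gives the inequality.

If $M$ is symmetric and $-\rho P\preceq_LM\preceq_L\rho P$, polarization gives $2|d^\top M\tilde d|\le\rho(|d|_P^2+|\tilde d|_P^2)$. Replacing $(d,\tilde d)$ by $(td,\tilde d/t)$ and taking the infimum over $t>0$ yields the hypothesis. □

### 2.2. The Main Equivalence

Let
$$H(x,y,\gamma):=\tfrac12|x|_P^2+\tfrac12|y|_P^2+\tfrac12c^\top(x+y)+Q^-\bullet\gamma.$$
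The objective of (1) is $H(x,x,\gamma)$.

**THEOREM 1.** *(i) For every $\rho\in[0,1]$,*
$$\tau_\rho=\min_{(x,\gamma)\in\mathcal R}\ x^\top Q^+x+c^\top x+Q^-\bullet\gamma+\rho\,\big\|(Q^+)^{1/2}(\gamma-xx^\top)(Q^+)^{1/2}\big\|_*,\tag{4}$$
*and the objective of (4) is convex.*

*(ii) For unrestricted affine rules,*
$$\tau_\infty=\min_{\mu\in\mathcal M}\Big\{H(\bar x,\bar y,\gamma)+\tfrac12Q^+\bullet\big(\Sigma+C^\top\Sigma^\dagger C\big):\ \operatorname{range}(CQ^+)\subseteq\operatorname{range}(\Sigma)\Big\}.$$

*Proof.* By (2),
$$\langle\Psi_u\rangle_\mu=H(\bar x,\bar y,\gamma)-\tfrac12|\bar y-u(\bar x)|_P^2+\tfrac12(P-U^\top PU)\bullet\Sigma+(U^\top P)\bullet C.$$
The left-hand side is affine in $\mu$. It is concave in $(u^0,U)$, because its only non-affine part is an average of terms $-\frac12|u(x)|_P^2$. We combine Lemma 1 with the minimax theorem and choose $u^0$ so that $u(\bar x)=\bar y$. For every $\rho\in[0,\infty]$, this gives
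$$\tau_\rho=\min_{\mu\in\mathcal M}\Big\{H(\bar x,\bar y,\gamma)+\sup_U\big[\tfrac12(P-U^\top PU)\bullet\Sigma+(U^\top P)\bullet C\big]\Big\},\tag{5}$$
where $U$ ranges over the linear parts of $\rho$-rules.

(i) If $\rho\le1$, then $P-U^\top PU\succeq_L0$, so the term containing $\Sigma$ is non-negative. It vanishes for the admissible choice $\Xi=\bar x\bar x^\top$. We may therefore delete it from (5).

For $d,\tilde d\in L$, we have $|d^\top U^\top P\tilde d|\le\rho|d|_P|\tilde d|_P$, so $(U^\top P)\bullet C\le\rho\nu(C)$ by Lemma 2(a). For equality, take a maximizer $K$ from Lemma 2(b) and set $U:=(P^{1/2})^\dagger K^\top P^{1/2}$. Then $|Ud|_P\le\rho|d|_P$ and $U^\top P=P^{1/2}KP^{1/2}$. Thus,
$$\tau_\rho=\min_{(x,y,\gamma)\in\mathcal B}\ H(x,y,\gamma)+\rho\,\nu(\gamma-xy^\top).\tag{6}$$

By Lemma 2(b), the objective of (6) is a maximum, over $\|K\|\le\rho$, of functions whose non-affine part is
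$$\tfrac12|x|_P^2+\tfrac12|y|_P^2-(P^{1/2}x)^\top K(P^{1/2}y).$$
This quadratic form is non-negative because $\|K\|\le1$. Hence, the objective of (6) is convex.

We finish with the symmetrization used by Khademi and Marandi (2025). The objective and the feasible set of (6) are invariant under $(x,y,\gamma)\mapsto(y,x,\gamma^\top)$. Averaging a minimizer with its image gives a minimizer with $x=y$ and $\gamma=\gamma^\top$. This proves (4).

(ii) With $K:=P^{1/2}U$, the bracket in (5) is
$$\tfrac12P\bullet\Sigma+\operatorname{tr}(KCP^{1/2})-\tfrac12\operatorname{tr}(K\Sigma K^\top).$$
Projecting the columns of an arbitrary $K$ onto $\operatorname{range}(P)$ does not decrease this expression, so we may maximize over all $K$. The problem then separates over the rows of $K$. Its value is finite exactly when the columns of $CP^{1/2}$ lie in $\operatorname{range}(\Sigma)$, and in that case it is $\frac12P\bullet\Sigma+\frac12\operatorname{tr}(P^{1/2}C^\top\Sigma^\dagger CP^{1/2})$. □

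For $\rho=0$, part (i) is Theorem 3 of Khademi and Marandi (2025). The next corollary shows that a positive $\rho$ optimizes over a whole matrix interval of relaxations of the form (1). For symmetric $R$, let
$$\beta(R):=\min_{(x,\gamma)\in\mathcal R}\ x^\top Rx+c^\top x+(Q-R)\bullet\gamma.$$

**COROLLARY 1.** *For $\rho\in[0,1]$,*
$$\tau_\rho=\max\{\beta(R):(1-\rho)P\preceq_LR\preceq_L(1+\rho)P\}.$$
*In particular, $\tau_1(P)$ is non-decreasing in $P$, and $\max\{\tau_0,\tau_{\rm RLT}\}\le\tau_1\le\tau_{\rm SDP}$.*

*Proof.* The objective defining $\beta(R)$ is $H(x,x,\gamma)+(P-R)\bullet(\gamma-xx^\top)$. So, Lemma 2(a) gives $\beta(R)\le\tau_\rho$ for every $R$ in the interval.

For the converse, use Lemma 2(b) to write the last term of (4) as a maximum over symmetric $K$ with $\|K\|\le\rho$. For each such $K$, the matrix $R:=P-P^{1/2}KP^{1/2}$ is positive semi-definite and lies in the interval. The minimax theorem gives equality for one of them.

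The choices $R=P$ and $R=0$ give the two lower bounds on $\tau_1$. If $\gamma\succeq xx^\top$ and $\rho=1$, the objective of (4) equals $Q\bullet\gamma+c^\top x$, which gives the upper bound. □

**REMARK 1.** Let $P=FF^\top$, where $F$ has $\operatorname{rank}(P)$ columns. Every symmetric $Z$ satisfies $\|Z\|_*=\operatorname{tr}Z+2\min\{\operatorname{tr}W:W\succeq0,\ Z+W\succeq0\}$. Hence, (4) is equivalent to
$$\begin{aligned}\min\quad&(1-\rho)x^\top Px+c^\top x+(Q^-+\rho P)\bullet\gamma+2\rho\operatorname{tr}W\\ \text{s.t.}\quad&(x,\gamma)\in\mathcal R,\qquad W\succeq0,\qquad\begin{pmatrix}1&x^\top F\\F^\top x&F^\top\gamma F+W\end{pmatrix}\succeq0.\end{aligned}$$
The two matrix inequalities have order at most $\operatorname{rank}(Q^+)+1$. □

## 3. Quality of the Approximations

We now compare $\tau_\rho$ with $\tau_0$, $\tau_{\rm SDP}$, and $\tau^*$.

### 3.1. Non-Expansive Rules

The nuclear norm in (4) also controls the error made by linearizing $x^\top Q^-x$. This gives the following guarantee.

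**THEOREM 2.** *Let $Q^-\preceq0$ and $-Q^-\preceq_L\kappa Q^+$, where $\kappa>0$. For $0\le\rho\le\min\{1,\kappa\}$,*
$$\tau^*-\tau_\rho\le\Big(1-\frac\rho\kappa\Big)(\tau^*-\tau_0).$$
*For each such pair $(\kappa,\rho)$, the factor cannot be reduced. In particular, if $Q^+$ is positive definite on $L$ and $\tau_0<\tau^*$, then $\tau_1>\tau_0$.*

*Proof.* Let $(x,\gamma)$ solve (4). Put $C:=\gamma-xx^\top$ and $h:=H(x,x,\gamma)\ge\tau_0$. By Lemma 2(a),
$$\tau^*\le f(x)=h-Q^-\bullet C\le h+\kappa\nu(C).$$
Therefore,
$$\tau_\rho=h+\rho\nu(C)=\Big(1-\frac\rho\kappa\Big)h+\frac\rho\kappa\big(h+\kappa\nu(C)\big)\ge\Big(1-\frac\rho\kappa\Big)\tau_0+\frac\rho\kappa\tau^*.$$
Sharpness is proved in Example 1. If $Q^+$ is positive definite on $L$, a suitable $\kappa\ge1$ exists, and the last claim follows. □

By Lagrangian duality, $\tau_{\rm SDP}$ is the supremum of $\beta(R)$ over all $R\succeq0$. This is the principle behind quadratic convex reformulation (Billionnet et al. 2012), where $R$ is obtained from a semi-definite problem. For $1$-rules, it is enough that $Q^+$ be large, and we can say how large.

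Fix $x^0$ in the relative interior of $\mathcal X$, and put $\delta:=f(x^0)-\tau_{\rm SDP}\ge0$. Let $D$ be the diagonal matrix with $D_{ii}:=(x^0_i)^{-2}$ if $x^0_i>0$, and $D_{ii}:=0$ otherwise.

**THEOREM 3.** *If $2Q^+-Q\succeq_L\frac\delta2D$, then $\tau_1=\tau_{\rm SDP}$.*

*Proof.* By Corollary 1, it suffices to prove $\tau_{\rm SDP}\le\tau_1$. Let $(x,\gamma)\in\mathcal R$ and $C:=\gamma-xx^\top$. For $\epsilon>0$, put $P_\epsilon:=P+\epsilon I$, and split $Z:=P_\epsilon^{1/2}CP_\epsilon^{1/2}$ into its positive and negative parts, $Z=Z_+-Z_-$. The matrix $W:=P_\epsilon^{-1/2}Z_-P_\epsilon^{-1/2}$ satisfies
$$W\succeq0,\qquad C+W\succeq0,\qquad\operatorname{range}(W)\subseteq\operatorname{range}(C)\subseteq L.$$

Let $\sigma:=\frac12D\bullet W$. If $x_i^0=0$, then coordinate $i$ vanishes on $\mathcal X$, so row and column $i$ of $W$ are zero. For all other $i\ne j$,
$$\frac{|W_{ij}|}{x_i^0x_j^0}\le\frac12\Big(\frac{W_{ii}}{(x_i^0)^2}+\frac{W_{jj}}{(x_j^0)^2}\Big)\le\sigma.$$
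Thus, $W+\sigma x^0(x^0)^\top\ge0$. Since also $AW=0$, the pair
$$\tilde x:=\frac{x+\sigma x^0}{1+\sigma},\qquad\tilde\gamma:=\frac{\gamma+W+\sigma x^0(x^0)^\top}{1+\sigma}$$
belongs to $\mathcal R$. Moreover, $\tilde\gamma\succeq(xx^\top+\sigma x^0(x^0)^\top)/(1+\sigma)\succeq\tilde x\tilde x^\top$. It follows that
$$(1+\sigma)\tau_{\rm SDP}\le Q\bullet(\gamma+W)+c^\top x+\sigma f(x^0).$$
Subtracting $\sigma\tau_{\rm SDP}$ and using the hypothesis gives
$$\tau_{\rm SDP}\le Q\bullet\gamma+c^\top x+\big(Q+\tfrac\delta2D\big)\bullet W\le Q\bullet\gamma+c^\top x+2P_\epsilon\bullet W.$$
Finally, $2P_\epsilon\bullet W=2\operatorname{tr}Z_-=\|Z\|_*-P_\epsilon\bullet C$. As $\epsilon\to0$, the right-hand side tends to the objective of (4) with $\rho=1$. □

**REMARK 2.** Any splitting can be made to satisfy the hypothesis using linear optimization only. It suffices to add $\frac14(f(x^0)-\tau_{\rm RLT})D$ to $Q^+$ and subtract it from $Q^-$. □

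### 3.2. Expansive Rules

Throughout this subsection, $\rho\in(1,\infty]$. Upper bounds of the form $(\rho-1)t$ impose no condition when $\rho=\infty$. For a matrix $S\ge0$, let
$$r_S(x):=\Pi\big(Qx+\tfrac12c-S^\top x\big),\qquad\Gamma:=\tfrac12\max_{x\in\mathcal X}\|r_0(x)\|^2.$$

**LEMMA 3.** *Let $t>0$ and $\phi_t(S):=\min_{x\in\mathcal X}\{f(x)-x^\top Sx-\frac1{2t}\|r_S(x)\|^2\}$.*

*(a) If $P\succeq_LtI$, $S\ge0$, and $\|Q-S^\top\|\le(\rho-1)t$, then $\tau_\rho\ge\phi_t(S)$.*

*(b) If $P\preceq tI$ and $\tau<\tau_\infty$, then $\tau\le\phi_t(S)$ for some $S\ge0$.*

*Proof.* (a) For each $r\in L$, there is a unique $v\in L$ with $\Pi Pv=r$. It satisfies $|v|_P^2=v^\top r\le|v|_P\|r\|/\sqrt t$, so $|v|_P\le\|r\|/\sqrt t$.

Let $v(x)$ be the solution for $r=r_S(x)$. This map is affine, and its linear part $V$ satisfies
$$|Vd|_P\le\|Q-S^\top\|\,\|d\|/\sqrt t\le(\rho-1)|d|_P\qquad(d\in L)$$
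when $\rho$ is finite. Hence, $u(x):=x-v(x)$ is a $\rho$-rule. For $x,y\in\mathcal X$, we have $y-x\in L$ and $B(x,y)=f(x)+(Qx+\frac12c)^\top(y-x)$. So, (3) becomes
$$\Psi_u(x,y)=f(x)-x^\top Sx-\tfrac12|v(x)|_P^2+x^\top Sy,$$
and Lemma 1 applies.

(b) Take affine $u$ and $w$ with $g\ge\tau$ and $s\ge0$ on $\mathcal X$. By (F2), $s(x)=S^\top x$ on $\mathcal X$ for some $S\ge0$. Thus, the right-hand side of (3) equals $g(x)+x^\top Sy$ on $\mathcal X\times\mathcal X$.

Comparing the dependence on $y$ gives $\Pi Pv(x)=r_S(x)$, so $\|r_S(x)\|^2\le t|v(x)|_P^2$. Setting $y=x$ gives $g(x)=f(x)-x^\top Sx-\frac12|v(x)|_P^2$. Together with $g\ge\tau$, these prove the claim. □

We call $S$ *reduced* if its rows and columns are zero for all coordinates that vanish on $\mathcal X$. Setting these rows and columns to zero changes neither $x^\top Sx$ nor $r_S(x)$ on $\mathcal X$. A set of reduced matrices $S\ge0$ is bounded as soon as $(x^0)^\top Sx^0$ is bounded on it.

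Let $\mathcal X^*$ be the set of optimal solutions of (QO), and define
$$\mathcal T:=\{S\ge0\text{ reduced}:\ x^\top Sx\le f(x)-\tau^*\ \ \forall x\in\mathcal X\},\qquad\omega:=\tfrac12\min_{S\in\mathcal T}\max_{x\in\mathcal X^*}\|r_S(x)\|^2.$$
The minimum exists because $\mathcal T$ is compact and contains $0$.

**THEOREM 4.** *Let $\rho\in(1,\infty]$.*

*(i) If $t>0$, $P\succeq_LtI$, and $\|Q\|\le(\rho-1)t$, then $\tau^*-\tau_\rho\le\Gamma/t$.*

*(ii) For every $P\succeq0$, we have $\lim_{t\to\infty}t\big(\tau^*-\tau_\rho(P+tI)\big)=\omega$.*

*(iii) If $\mathcal X^*$ and $\mathcal X$ have the same affine hull and $\tau_{\rm RLT}<\tau^*$, then $\omega>0$.*

*Proof.* Part (i) is Lemma 3(a) with $S=0$.

(ii) Fix $S\in\mathcal T$ and $\eta\in(0,1)$, and put $S_\eta:=(1-\eta)S$. Then $f(x)-x^\top S_\eta x\ge\tau^*+\eta(f(x)-\tau^*)$ on $\mathcal X$. For large $t$, Lemma 3(a) gives
$$t\big(\tau^*-\tau_\rho(P+tI)\big)\le\max_{x\in\mathcal X}\big\{\tfrac12\|r_{S_\eta}(x)\|^2-t\eta(f(x)-\tau^*)\big\}.$$
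By compactness, the right-hand side tends to $\frac12\max_{\mathcal X^*}\|r_{S_\eta}\|^2$. Letting $\eta\to0$ and minimizing over $S$ shows that the upper limit is at most $\omega$.

Now take $t_k\to\infty$ along which the lower limit is attained, and put $\hat\tau_k:=\tau_\rho(P+t_kI)-t_k^{-2}$. By (i), $\hat\tau_k\to\tau^*$. Lemma 3(b) provides reduced matrices $S_k\ge0$ with
$$x^\top S_kx+\frac{\|r_{S_k}(x)\|^2}{2(t_k+\|P\|)}\le f(x)-\hat\tau_k\qquad(x\in\mathcal X).$$
Taking $x=x^0$ shows that the $S_k$ are bounded. A subsequence converges, and its limit $S$ belongs to $\mathcal T$. For $x\in\mathcal X^*$, we obtain $\frac12\|r_{S_k}(x)\|^2\le(t_k+\|P\|)(\tau^*-\hat\tau_k)$. Passing to the limit shows that the lower limit is at least $\omega$.

(iii) Suppose that $\omega=0$. Then, for some $S\in\mathcal T$, the affine map $r_S$ vanishes on $\mathcal X^*$ and hence on $\mathcal X$. So, for $x\in\mathcal X$, the difference $B(x,y)-x^\top Sy$ does not depend on $y\in\mathcal X$. It therefore equals $f(x)-x^\top Sx\ge\tau^*$.

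The rule $u(x)=x$ has $\Psi_u=B$, so Lemma 1 gives $\operatorname{val}(u)\ge\tau^*$. The same lemma, applied with $\mu=(x,x,\gamma,xx^\top)$ for $(x,\gamma)\in\mathcal R$, gives $\operatorname{val}(u)\le\tau_{\rm RLT}$. This is a contradiction. □

The coefficient $\omega$ does not depend on $\rho$. To first order in $1/t$, any Lipschitz constant above one is as good as no restriction. The next theorem gives an improvement for a fixed splitting.

**THEOREM 5.** *Let $\rho\in(1,\infty]$, let $P\succeq_LtI$ with $t>0$, and put $\ell:=\tau_1(P/2)$. For every $\theta\in(0,\frac12]$ with $2\theta\|Q\|\le(\rho-1)t$,*
$$\tau_\rho(P)\ge(1-\theta)\ell+\theta\tau^*-\frac{2\theta^2\Gamma}t.\tag{7}$$
*If, in addition, $-Q^-\succeq_L\frac\delta2D$ and $\tau_{\rm SDP}<\tau^*$, then $\tau_\rho(P)>\tau_{\rm SDP}$.*

*Proof.* Put $P_0:=P/(2-2\theta)$ and $P_1:=P/(2\theta)$. The matrices $P$, $P_0$, and $P_1$ define the same $\rho$-rules. Given two such rules $u_0$ and $u_1$, let $u:=\frac12(u_0+u_1)$. Indicating the matrix by a superscript, (3) gives
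$$\Psi_u^P=(1-\theta)\Psi_{u_0}^{P_0}+\theta\Psi_{u_1}^{P_1}+\tfrac18|u_0(x)-u_1(x)|_P^2.$$
The last term has a non-negative linearization. By Lemma 1,
$$\tau_\rho(P)\ge(1-\theta)\tau_\rho(P_0)+\theta\tau_\rho(P_1).$$
Corollary 1 gives $\tau_\rho(P_0)\ge\tau_1(P_0)\ge\ell$, and Theorem 4(i) gives $\tau_\rho(P_1)\ge\tau^*-2\theta\Gamma/t$. This proves (7).

Under the additional assumptions, Theorem 3 applies to $P/2$, so $\ell=\tau_{\rm SDP}$. A sufficiently small $\theta$ then gives the strict inequality. □

## 4. Computational Complexity

When $\rho>1$, the worst-case problem of a given rule can be non-convex. This alone does not imply that the best bound is hard to compute. The next theorem shows that it is.

**THEOREM 6.** *Let the data, including the splitting $Q^+\succeq0\succeq Q^-$, be rational.*

*(i) For rational $\rho\in[0,1]$, the value $\tau_\rho$ can be computed to additive error $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$.*

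*(ii) For every fixed $\rho\in(1,\infty]$, there is $\epsilon_\rho>0$ such that computing $\tau_\rho$ to additive error $\epsilon_\rho n^{-5}$ is NP-hard. This holds even if $\mathcal X=\Delta$, $c=0$, $Q$ is a 0-1 matrix, and $Q^+=nI$.*

*(iii) For every fixed $\rho\in(1,\infty]$, deciding whether $\tau_\rho\le0$ is NP-hard, even if $Q^+$ and $Q^-$ both have rank one.*

*Proof.* (i) The objective of (4) is convex on the whole space, and it can be evaluated to any precision in polynomial time. The set $\mathcal R$ is an explicitly given rational polytope. The claim follows from the ellipsoid method for convex minimization (Grötschel et al. 1988), applied in the affine hull of $\mathcal R$.

(ii) Fix a rational $\eta$ with $0<\eta\le\min\{1,\rho-1\}$, and consider a 3-SAT formula with $m\ge2$ clauses of three literals each. As in the standard reduction (Karp 1972), form a graph on the $n=3m$ occurrences of literals. Two occurrences are adjacent if they lie in the same clause or are negations of each other. The stability number $\alpha$ of this graph is at most $m$, with equality exactly when the formula is satisfiable.

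Let $Q$ be the identity plus the adjacency matrix, and take $c=0$, $\mathcal X=\Delta$, and $P=nI$. Then $Q^-\preceq0$, and $\tau^*=1/\alpha$ by the theorem of Motzkin and Straus (1965). If the formula is satisfiable, then $\tau_\rho\le1/m$.

Suppose it is not, so that $\tau^*\ge1/m+1/m^2$. Let $R$ be block diagonal, with a $3\times3$ all-ones block for each clause. Then $0\preceq R\preceq3I\preceq P$ and $Q-R\ge0$. By Corollary 1,
$$\tau_1(P/2)\ge\beta(R)\ge\min_{x\in\Delta}x^\top Rx=1/m.$$
We also have $\|Q\|\le3m$, and $\Gamma\le3m/2$ because the entries of $Qx$ lie in $[0,1]$. Theorem 5, with $t=3$ and $\theta=\eta/(2m^3)$, yields
$$\tau_\rho\ge\frac1m+\frac\theta{m^2}-m\theta^2\ge\frac1m+\frac\eta{4m^5}.$$
An additive error of $\eta/(10m^5)$ thus distinguishes the two cases.

Part (iii) is proved in Appendix A. □

The rank of $Q^+$ in (iii) is the smallest possible. If $Q^+=0$, then $u$ plays no role, and $\tau_\rho=\tau_{\rm RLT}$ for all $\rho$.

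## 5. Examples

The following instances show that the estimates of Theorems 2 and 4 are sharp, and that the gain over the hybrid rule can be large.

### 5.1. Sharpness of the Gap Factor

**EXAMPLE 1.** Let $k\ge2$, and let the rows of $G$ be the unit vectors $\pm e_i$ and $\sigma/\sqrt k$, for $\sigma\in\{\pm1\}^k$. Put
$$\mathcal X:=\{x=e+Gz:\ z\in\mathbb R^k,\ x\ge0\}.$$
This polytope has the required form, with $\ker A=\operatorname{range}(G)=L$. Each $z_i$ is half the difference of two coordinates of $x$, so $z=Ex$ for a matrix $E$ with $Ee=0$ and $EG=I$. Take $P=E^\top E$, $Q^-=-\kappa P$, and $c=0$. Then $f=(1-\kappa)\|z\|^2$.

On $\mathcal X$, we have $\|z\|^2\le\|z\|_\infty\|z\|_1\le\sqrt k$. Hence, $-\kappa\sqrt k\le\tau^*\le0$. The point $(e,\ ee^\top+GG^\top)$ belongs to $\mathcal R$, and substituting it in (4) gives $\tau_\rho\le-(\kappa-\rho)k$ for $\rho\le1$.

For the static rule $u=0$ and $y=e+G\tilde z$,
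$$\Psi_u(x,y)=\tfrac12\|z\|^2-\kappa k+\tfrac\kappa2\sum_i\big[(1+z_i)(1-\tilde z_i)+(1-z_i)(1+\tilde z_i)\big].$$
So, $\tau_0\ge-\kappa k$ by Lemma 1, and thus $0<\tau^*-\tau_0\le\kappa k$. We conclude that
$$\frac{\tau^*-\tau_\rho}{\tau^*-\tau_0}\ge1-\frac\rho\kappa-\frac1{\sqrt k}.$$
Letting $k\to\infty$ proves that the factor in Theorem 2 is best possible. □

### 5.2. Standard Quadratic Optimization

In the next two examples, $\mathcal X=\Delta$ and $c=0$. The first shows that a better splitting cannot replace the adjustability of $u$.

**EXAMPLE 2.** Let $Q$ be the Sylvester-Hadamard matrix of order $n=2^k\ge4$. It is symmetric, has entries $\pm1$ and trace zero, and satisfies $Q^2=nI$ and $e^\top Qe=n$. Some diagonal entry is $-1$, and the entries of every feasible $\gamma$ sum to one. So, $\tau_{\rm RLT}=\tau^*=-1$, and $\tau_1=\tau^*$ for every splitting.

The $(-\sqrt n)$-eigenspace of $Q$ meets $L$ in a subspace of dimension at least $n/2-1$. Since $Q^-\preceq Q$ and $Q^-\preceq0$, we get $Q^-\bullet\Pi\le-(n/2-1)\sqrt n$. Evaluating (1) at $(e/n,I/n)$ shows that, for every splitting,
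$$\tau_0\le\frac1n+\frac{Q^-\bullet\Pi}n\le1-\frac{\sqrt n}2.\qquad\square$$

**EXAMPLE 3.** Let $Q$ be the identity plus the adjacency matrix of a graph with $n\ge3$ vertices and at least one edge. Take $P=tI$ with $t\ge\lambda_{\max}(Q)\ge2$. This includes Representation 2 of Khademi and Marandi (2025). The point $(e/n,I/n)$ gives $\tau_0\le t/n+1-t<0$, although $f>0$ on $\Delta$.

The theta number $\vartheta$ of the graph is the minimum of $\lambda_{\max}(ee^\top-Y)$ over symmetric $Y$ supported on the edges (Lovász 1979). For a minimizer $Y$, let $R:=I+Y/\vartheta\succeq ee^\top/\vartheta$. Since $R$ is positive semi-definite with unit diagonal, $|R_{ij}|\le Q_{ij}$ for all $i,j$. Hence, $Q-R\ge0$ and $R\preceq\lambda_{\max}(Q)I\preceq P$. For the same splitting, Corollary 1 gives
$$\tau_1\ge\beta(R)\ge1/\vartheta.\qquad\square$$

### 5.3. Box-Constrained Quadratic Optimization

**EXAMPLE 4.** Consider $f=z_1z_2+z_1z_3+z_2z_3$ on $[-1,1]^3$. We use the variables $x=e+Gz$, where $G^\top=(I\ \ {-I})$ and $z=\frac12G^\top x$. The optimal value $-1$ is attained at the six vertices other than $z=\pm e$, and these affinely span $\mathbb R^3$.

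The point $(e,\ ee^\top+G(2I-ee^\top)G^\top)$ belongs to $\mathcal R$ and shows that $\tau_{\rm RLT}\le-3$. By Theorem 4(iii), $\omega>0$. Thus, the order $1/t$ in Theorem 4(i) cannot be improved, even for unrestricted affine rules. □

## 6. Conclusions

We extended the equivalence between the hybrid rule and RLT to affine rules in both adjustable vectors of (ARO-QO). Allowing every affine rule whose worst-case problem is convex adds one nuclear norm to the relaxation. The resulting bound is tractable, and it strictly improves every inexact hybrid bound when $Q^+\succ0$. It cannot exceed the SDP-RLT bound, but it reaches that bound above an explicit threshold. Rules with any larger Lipschitz constant approach the global optimal value as $Q^+$ grows, and their bound is NP-hard to compute. We have not studied the numerical performance of (4), or the use of its solutions as starting points for local search.

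## Appendix A. Hardness for Rank-One Splittings

We prove Theorem 6(iii). The instance, with geometric weights and linearized products, adapts the constructions of Pardalos and Vavasis (1991) and Matsui (1996). The additional step is to show that a slightly expansive rule detects whether its optimal value is positive.

Consider a 3-SAT formula in $k\ge2$ variables. We use variables $z_i\in[0,1]$ and $\pi_{ij}=\pi_{ji}\in[0,1]$ for $i\ne j$, subject to $\pi_{ij}\ge z_i+z_j-1$. For each clause, we require the values $z_i$ or $1-z_i$ of its three literals to sum to at least one. Adding slack variables gives a polytope $\mathcal X$ of the required form. It has more than one point, since $z=e/2$ is feasible with any $\pi_{ij}\in[0,1]$.

Let $p_i:=5^i$ and $\Lambda:=\sum_ip_i$. Pad $p$ with zeros, so that $a(x):=p^\top x=\sum_ip_iz_i$, and set
$$Q^+:=pp^\top,\qquad Q^-:=-2pp^\top,\qquad c^\top x:=\sum_ip_i^2z_i+\sum_{i\ne j}p_ip_j\pi_{ij},$$
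where the last sum is over ordered pairs. If $z$ is a satisfying assignment and $\pi_{ij}=z_iz_j$, then $f(x)=0$. So, $\tau_\rho\le0$ for satisfiable formulas. From now on, assume that the formula is unsatisfiable.

Let $\mathcal K$ be the cone of sums of products $\varphi(x)\psi(y)$, where $\varphi$ and $\psi$ are affine and non-negative on $\mathcal X$. By (F2), each member of $\mathcal K$ equals $x^\top Sy$ on $\mathcal X\times\mathcal X$ for some $S\ge0$. Denote the components of $y$ by $\tilde z$ and $\tilde\pi$. The functions
$$\xi_i:=z_i(1-\tilde z_i),\qquad\zeta_{ij}:=(1-z_i)\tilde\pi_{ij}+z_i(\tilde\pi_{ij}-\tilde z_i-\tilde z_j+1)=\tilde\pi_{ij}-z_i\tilde z_j+\xi_i$$
belong to $\mathcal K$. So do the functions $\xi_i'$ and $\zeta_{ij}'$ obtained by exchanging $x$ and $y$. Direct expansion gives
$$B(x,y)=\tfrac12\sum_ip_i^2(\xi_i+\xi_i')+\sum_{i>j}p_ip_j(\zeta_{ij}+\zeta_{ij}'-\xi_i-\xi_i'),\tag{8}$$
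$$c^\top y-a(x)a(y)=\sum_ip_i^2\xi_i'+\sum_{i\ne j}p_ip_j(\zeta_{ij}-\xi_i).\tag{9}$$
Since $\sum_{j<i}p_j\le p_i/4$, identity (8) implies
$$B-\tfrac14\sum_ip_i^2(\xi_i+\xi_i')\in\mathcal K.\tag{10}$$
Setting $y=x$ gives $f(x)\ge\frac12\sum_ip_i^2z_i(1-z_i)$ on $\mathcal X$.

Every $x\in\mathcal X$ has some $z_i\in[\frac13,\frac23]$. Otherwise, each clause would have a literal of value above $\frac23$, and rounding $z$ would satisfy the formula. Therefore, $f\ge\frac{25}2\cdot\frac29>1$ on $\mathcal X$.

Let $\theta:=\min\{\rho-1,\Lambda^{-2}\}$ and
$$T(x,y):=(1-2\theta)B(x,y)+\theta\big(c^\top y-a(x)a(y)\big).$$
We have $(1-2\theta)p_i/4\ge1\ge\theta\Lambda$ for all $i$. Hence, the terms $\xi_i$ in (10) absorb the negative terms in (9), and $T\in\mathcal K$.

The map $u(x):=(1+\theta)x$ is a $\rho$-rule, and (3) gives
$$\Psi_u(x,y)=B(x,y)+\theta a(x)\big(a(y)-a(x)\big)-\tfrac12\theta^2a(x)^2=T(x,y)+\theta f(x)-\tfrac12\theta^2a(x)^2.$$
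Since $0\le a(x)\le\Lambda$ on $\mathcal X$, Lemma 1 yields $\tau_\rho\ge\theta-\frac12\theta^2\Lambda^2\ge\theta/2>0$. The instance has polynomial encoding length, which completes the proof. □
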